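# Selection of a Measurable Subset under a Random Perturbation: Finiteness, Error Bounds and Linear Convergence

Claude

*Autonomous unpublished manuscript*

The choice of a measurable subset of a $d$-dimensional region, subject to set function inequalities, is studied after a Gaussian field of arbitrarily small amplitude $\sigma$ and smoothness index $H$ has been added to the cost density. Each set function is assumed to come from a smooth functional that is the sum of a convex part and a compact part whose derivatives have metric entropy of order $\beta$. The constraints are assumed uniformly regular. If $H(1+\beta)<d$, it is shown that almost surely the relaxed first order conditions have finitely many solutions, all of them sets, and that a global error bound holds. For unconstrained problems, two numerical methods then converge to a stationary set from every starting point, one of them at a linear rate. For smooth convex programs with a Slater point and $H<d$, the optimal set is found to accuracy $\epsilon$ in an expected number of steps polynomial in $1/\sigma$ and linear in $\log(1/\epsilon)$. For $H>d$, even a convex quadratic problem may have no optimal set.

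## 1. Introduction

Morris [1] gave multiplier rules and a duality theorem for the optimal choice of a measurable set, and proposed two ways of computing a solution. His analysis leaves three difficulties.

- Outside a special case, an optimal set need not exist.
- The finite element method, which goes back to [2], is analyzed only when its output has an accumulation point.
- The fixed point equation can have no solution when a derivative vanishes on a set of positive measure.

Morris suggested that a small change in the data should cure the last difficulty, and verified this in an example [1, Section 4.2]. The present paper shows that one random perturbation cures all three, and determines how smooth that perturbation may be for the convex class, apart from one endpoint. Sometimes the perturbation is already present in the data.

**EXAMPLE 1.1.** A heat source occupies an unknown subset $\Omega$ of a periodic cell of dimension 2 or 3, and produces the temperature $S\chi_\Omega$, where $S=(1-\Delta)^{-1}$. A temperature $y$ is observed, and $\Omega$ is estimated by minimizing $\frac12\|S\chi_\Omega\|_2^2-\langle y,S\chi_\Omega\rangle$. If $y=\frac12$, finer and finer mixtures approach the infimum and no set attains it. If $y$ is an $L_2$ function plus white noise of any positive intensity, the results below show that almost surely there is exactly one optimal set, and that a thresholding iteration converges to it geometrically.

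Let $X$ be a compact subset of the torus $\mathbf T^d=\mathbf R^d/\mathbf Z^d$, with Lebesgue measure $m$, so that $mX\le1$. After scaling, this includes any compact subset of $\mathbf R^d$. Sets which differ by a null set are identified. We write
$$\rho(\Omega,\Lambda)=m(\Omega\triangle\Lambda),\qquad \langle f,u\rangle=\int_Xfu\,dm,\qquad K=\{u\in L_1(X):0\le u\le1\}.$$
A functional on $K$ gives a set function by $F(\Omega)=F(\chi_\Omega)$.

A *field of index $H>0$ and amplitude $\sigma>0$* is a random function
$$w(x)=\sigma\sum_{\nu\in\mathbf Z^d}c_\nu^{1/2}\,(\xi_\nu\cos2\pi\nu\cdot x+\xi'_\nu\sin2\pi\nu\cdot x).\tag{1.1}$$
Here $\xi_\nu,\xi'_\nu$ are independent standard normal variables, $\sum c_\nu=1$, and $c_\nu$ lies between two positive multiples of $(1+|\nu|)^{-d-2H}$. The field has variance $\sigma^2$ at each point and is almost surely of class $C^r$ for every $r<H$. In Example 1.1 the noise contributes such a field, with $H=2-d/2<d$.

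**PROBLEM 1.1.** Given functionals $F,G_1,\dots,G_n$ on $K$ and $b\in L_1(X)$, minimize
$$J(\Omega)=F(\Omega)+\langle b+w,\chi_\Omega\rangle$$
over measurable $\Omega\subseteq X$ with $G_i(\Omega)\le0$, $i=1,\dots,n$.

The same problem posed over $K$ is called the *relaxed* problem. A solution of Problem 1.1 is optimal to within $\|w\|_1$ for the problem without $w$, and $\mathbb E\|w\|_1\le\sigma$.

Earlier convergence results are of three kinds. Under a compactness assumption, weak accumulation points of a descent method on sets are stationary for the relaxed problem [3], but they need not be sets. Stronger conclusions follow if one assumes a bound $m\{|\psi|\le\epsilon\}\le W\epsilon$ on the derivative $\psi$ at the unknown solution, or a related growth condition [4–7]. Finally, thresholding iterations have been shown to converge for particular energy and spectral problems [8, 9].

The closest result on perturbations is due to Domínguez Corella and Wachsmuth [10]. They prove that a weakly continuous problem without the constraints $G_i$ has a unique relaxed minimizer, which is a set, for a residual family of bounded perturbations. This gives no rate and does not concern the other stationary points, at which a descent method may equally well end.

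We prove the following, with the smoothness classes of Definitions 2.1 and 3.1.

1. For admissible functionals of order $\beta$, uniformly regular constraints and $H(1+\beta)<d$, the relaxed problem almost surely has *finitely many* stationary points. They are sets, they have distinct costs, and a global error bound holds (Theorem 3.4).
2. In the same setting with $n=0$, Morris's finite element method converges with no assumption about accumulation points, and a damped form of his fixed point iteration converges linearly (Theorems 4.1.1 and 4.2.1). Convexity is not needed.
3. For smooth convex programs with a Slater point and $H<d$, the expected number of steps has a polynomial bound (Theorem 4.2.2). The derivatives need no regularity in $x$.
4. For $H>d$, existence can fail even for an unconstrained convex quadratic problem (Theorem 3.5).

The first statement is a counterpart for sets of the finite dimensional genericity theory of Spingarn and Rockafellar [11]. The third is a smoothed analysis in the sense of Spielman and Teng [12]; see [13] for continuous methods in finite dimensions. The use of noise to turn mixed solutions into pure ones goes back to Harsanyi [14].

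All the positive results rest on Theorem 2.4. For additive set functions that theorem bounds the occupation densities of $w$ along a family of graphs, a question studied for Brownian motion by Bass and Burdzy [15]. The additional difficulty here is that the derivative at the solution depends on $w$ and tends to cancel it. For convex functionals this derivative is not confined to any compact family.

## 2. Convex Theory

For a functional $F$ with derivative $f_u\in L_\infty$ at $u$ we write, as in [1],
$$E_F(u,v)=F(v)-F(u)-\langle f_u,v-u\rangle .$$

**DEFINITION 2.1.** For $M>0$, the class $\mathcal C_M$ consists of the functionals $F:L_1(X)\to\mathbf R$ satisfying $0\le E_F(u,v)\le M\|v-u\|_1^2$ for all $u,v\in L_1(X)$.

The upper bound is the one used in [1, Theorem 4.1.2]. The class contains every quadratic form with a positive semidefinite measurable kernel bounded by $M$.

**LEMMA 2.1.** *If $F\in\mathcal C_M$, then $\|f_v-f_u\|_\infty^2\le4ME_F(u,v)$, and $v\mapsto E_F(u,v)^{1/2}$ has Lipschitz constant $M^{1/2}$ on $L_1$.*

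*Proof.* For every $h$,
$$0\le E_F(u,v+h)\le E_F(u,v)+\langle f_v-f_u,h\rangle+M\|h\|_1^2 .$$
Minimizing the right side over $h$ gives the first claim. The right side is then at most $(E_F(u,v)^{1/2}+M^{1/2}\|h\|_1)^2$. Q.E.D.

Following [1], $\psi$ *separates* $\Omega$ if $\psi\le0$ a.e. on $\Omega$ and $\psi\ge0$ a.e. off $\Omega$.

**DEFINITION 2.2.** A function $\psi\in L_1$ separates $\Omega$ *with constant $W$* if it separates $\Omega$ and $m\{|\psi|\le\epsilon\}\le W\epsilon$ for all $\epsilon>0$.

In that case, for $v\in K$ and $h=v-\chi_\Omega$,
$$\langle\psi,h\rangle=\int_0^\infty\!\!\int_{|\psi|>\epsilon}|h|\,dm\,d\epsilon\ge\int_0^\infty(\|h\|_1-W\epsilon)_+\,d\epsilon=\frac{\|h\|_1^2}{2W}.\tag{2.1}$$
Also, if $\psi'$ separates $\Lambda$, then
$$\rho(\Lambda,\Omega)\le W\|\psi'-\psi\|_\infty .\tag{2.2}$$

We will reveal $w$ one scale at a time and solve, at each stage, the problem in which the unrevealed part has been averaged out. Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. The function $I=\varphi\circ\Phi^{-1}$, with $I(0)=I(1)=0$, is strongly concave on $[0,1]$ and satisfies $I'=-\Phi^{-1}$. For $F\in\mathcal C_M$, $c\in L_1$ and $s>0$, the functional
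$$F(v)+\langle c,v\rangle-s\int I(v)\,dm\tag{2.3}$$
has a unique minimizer $u$ on the weakly compact set $K$. By strong convexity, $u$ varies continuously under $L_2$ changes of $c$. It remains a minimizer when $F$ is replaced by its linearization at $u$, so pointwise minimization gives
$$u=\Phi(-\psi/s),\qquad \psi=f_u+c .$$
We call $(u,\psi)$ the *averaged solution* for $(F,c,s)$. The size of the region where it is undecided is measured by
$$Z_s(\psi)=\int e^{-\psi^2/2s^2}\,dm=\sqrt{2\pi}\int I(u)\,dm\le1 .$$
We will often use Jensen's inequality in the form $\int g^{\theta}dm\le(\int g\,dm)^{\theta}$, for $g\ge0$ and $0<\theta\le1$.

The next lemma compares the averaged solution with a prediction made by freezing the derivative.

**LEMMA 2.2.** *Let $(u,\psi)$ be the averaged solution for $(F,c,s)$ and let $0<\eta\le\frac14$. Suppose that $v\in K$ and $\|\hat\psi-f_v-c\|_\infty\le\eta s/2$. Put*
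$$\hat u=\Phi(-\hat\psi/s),\qquad \hat Z=Z_s(\hat\psi),\qquad \Delta=E_F(v,\hat u)+\eta^2s\hat Z^{1-3\eta}.$$
*Then $E_F(v,u)\le\Delta$ and $Z_s(\psi)\le\hat Z^{1-3\eta}+6\Delta/(\eta s)$.*

*Proof.* Put $y=-\hat\psi/s$ and $D=I(\hat u)-I(u)-y(u-\hat u)$. Concavity gives $D\ge0$. Comparing the values of (2.3) at $u$ and $\hat u$ gives
$$E_F(v,u)+s\int D\,dm\le E_F(v,\hat u)+\tfrac12\eta s\|u-\hat u\|_1.\tag{2.4}$$
The function $\Psi(z)=\max_{0\le t\le1}(zt+I(t))$ has derivative $\Phi$. Thus, pointwise and for any real $\tau$,
$$\tau(u-\hat u)-D\le\Psi(y+\tau)-\Psi(y)-\tau\Phi(y)\le\tfrac12\tau^2\max_{0\le t\le1}\varphi(y+t\tau).\tag{2.5}$$

First take $\tau=\pm\eta$. Since $(y+t\tau)^2\ge(1-\eta)y^2-\eta$, the maximum in (2.5) is at most $e^{-(1-3\eta)y^2/2}$. Hence
$$\eta\|u-\hat u\|_1\le\int D\,dm+\tfrac12\eta^2\hat Z^{1-3\eta}.$$
Substitution in (2.4) yields $E_F(v,u)+\frac s2\int D\,dm\le\Delta$.

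Next take $\tau=-\eta y$. Then
$$\begin{aligned}I(u)\le\varphi(y)-y(u-\hat u)&\le(1+\tfrac12\eta y^2)\,\varphi((1-\eta)y)+D/\eta\\&\le(2\pi)^{-1/2}e^{-(1-3\eta)y^2/2}+D/\eta .\end{aligned}$$
Integrate, and use $\int D\,dm\le2\Delta/s$ and $2\sqrt{2\pi}<6$. Q.E.D.

We recall two facts about a standard Gaussian vector $\xi$. Write $[Y]_p=(\mathbb E|Y|^p)^{1/p}$. If $\phi\ge0$ has Lipschitz constant $\ell$ and $p\ge2$, then Gaussian concentration [16] gives
$$\mathbb P\{\phi(\xi)>[\phi(\xi)]_2+\ell\sqrt{2p}\}\le e^{-p},\qquad[\phi(\xi)]_p\le[\phi(\xi)]_2+C\ell\sqrt p .\tag{2.6}$$
The constant $C$ is absolute, so these bounds extend to convergent Gaussian series.

The second fact is the Maurey–Pisier inequality [17]. If $U$ is a $C^1$ Lipschitz map into a Banach space, $B\ge0$ is continuous and convex, and $\xi'$ is an independent copy of $\xi$, then
$$\mathbb E\,B(U(\xi)-\mathbb EU)\le\mathbb E\,B(\tfrac\pi2\,DU(\xi)\xi').\tag{2.7}$$
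It follows from Jensen's inequality on integrating the derivative of $U(\xi\sin t+\xi'\cos t)$ over $[0,\pi/2]$.

**LEMMA 2.3.** *Let $Y=\sum\xi_jy_j$ be a finite Gaussian sum of bounded functions, with variance $3s^2/4$ at each point and with $\operatorname{Var}\langle Y,h\rangle\le\mu s^2\|h\|_2^2$ for all $h\in L_2$. For $\psi\in L_1$ put*
$$u=\Phi(-\psi/s),\qquad\hat u=\Phi(-2(\psi+Y)/s),\qquad\hat Z=Z_{s/2}(\psi+Y).$$
*Let $F\in\mathcal C_M$ and $p\ge2$. Then each of the following holds with probability at least $1-e^{-p}$, where $C$ is absolute:*
$$\hat Z^{1/2}\le(Z_s(\psi)/2)^{1/2}+C\sqrt{p\mu},\qquad E_F(u,\hat u)\le CMp\mu\,(Z_s(\psi)+p\mu).$$

*Proof.* For any centered Gaussian field $Y_0$ of constant variance $\tau^2$,
$$\mathbb EZ_t(\psi+Y_0)=\frac t{\sqrt{t^2+\tau^2}}\,Z_{\sqrt{t^2+\tau^2}}(\psi).\tag{2.8}$$
Moreover, since $Z_t(\psi)^{1/2}=\|e^{-\psi^2/4t^2}\|_2$,
$$|Z_t(\psi+h)^{1/2}-Z_t(\psi)^{1/2}|\le\|h\|_2/t .\tag{2.9}$$
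Thus $\mathbb E\hat Z=Z_s(\psi)/2$, and $\hat Z^{1/2}$ has Lipschitz constant $2\sqrt\mu$ in $\xi$. By (2.6) we obtain the first claim, and the same bound for $[\hat Z^{1/2}]_p$.

For the second claim put $B(h)=E_F(u,u+h)$. Since $\mathbb E\hat u=u$, (2.7) gives
$$\mathbb E\,B(\hat u-u)^{p/2}\le\mathbb E\,B(V)^{p/2},\qquad V=-\frac\pi s\,\varphi\Big(\frac{2(\psi+Y)}s\Big)Y',$$
where $Y'$ is an independent copy of $Y$. Condition on $Y$. Then $V$ is centered Gaussian, and
$$\operatorname{Var}\langle V,h\rangle\le\int\alpha^2h^2\,dm\tag{2.10}$$
for a bounded function $\alpha$ with $\|\alpha\|_2^2\le2\mu\hat Z$.

We claim that the conditional mean of $B(V)$ is at most $M\|\alpha\|_2^2$. Take a finite partition of $X$ into sets $Q$ of positive measure. By (2.10), the covariance matrix of $(\int_QV\,dm)_Q$ is dominated by the diagonal matrix with entries $\int_Q\alpha^2dm$. Adding an independent centered Gaussian vector therefore produces independent variables $T_Q$ with these variances. If $\bar V$ denotes the cellwise average of $V$, Jensen's inequality gives
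$$\mathbb EB(\bar V)\le\mathbb EB\Big(\sum_QT_Q\chi_Q/mQ\Big).$$
Insert the terms on the right one at a time. The linear increment has mean zero and the remainder is at most $MT_Q^2$. So the right side is at most $M\|\alpha\|_2^2$. Refining the partition and applying Fatou's lemma proves the claim.

By (2.10) with $|h|\le1$, the map $\xi'\mapsto V$ has norm at most $\|\alpha\|_2$ into $L_1$. Hence $B(V)^{1/2}$ has Lipschitz constant $M^{1/2}\|\alpha\|_2$, by Lemma 2.1. Apply (2.6) conditionally and then average over $Y$ to get
$$[E_F(u,\hat u)^{1/2}]_p\le C\sqrt{Mp\mu}\,[\hat Z^{1/2}]_p .$$
Markov's inequality finishes the proof. Q.E.D.

We give $\mathcal C_M$ the pseudometric $\sup_{u\in K}\|f_u-f'_u\|_\infty$.

**THEOREM 2.4** (Uniform separation). *Let $\beta>0$, $H(1+\beta)<d$ and $b\in L_1$. Suppose that for every $\delta>0$ the family $\mathcal F\subseteq\mathcal C_M$ contains a $\delta$-net with at most $\exp(A\delta^{-\beta})$ elements. Then there is a random number $W$ with the following properties.*

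(i) *Almost surely, for every $F\in\mathcal F$, the functional $F+\langle b+w,\cdot\rangle$ has a unique minimizer on $K$. It is a characteristic function $\chi_\Omega$, and $f_{\chi_\Omega}+b+w$ separates $\Omega$ with constant $W$.*

(ii) *For every $p\ge1$,*
$$[W]_p\le C_p\,\sigma^{-1}(1+M/\sigma+A\sigma^{-\beta})^a,$$
*where $a$ depends only on $d,H,\beta$, and $C_p$ only on $p$, $\beta$ and the weights $c_\nu$.*

*Proof.* Dividing by $\sigma$, we may assume $\sigma=1$. Constants $C,c>0$ depend only on $\beta$ and the weights. Put $q=d/H$ and $s_k=2^{-k}$.

*Step 1: layers.* Order the frequencies by nondecreasing $|\nu|$, and lay intervals of lengths $c_\nu$ end to end from 1 down to 0. For $k\geq1$ let $c_{\nu,k}$ be the length of the part of the $\nu$-th interval that lies in $[s_k^2,s_{k-1}^2]$. We may realize $w$ as a sum of independent fields $w_k$ of the form (1.1) with weights $c_{\nu,k}$. Each $w_k$ is a finite sum. The tail $w_{>k}=\sum_{j>k}w_j$ has variance $s_k^2$ at every point, and tends to zero in $L_2$ almost surely.

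If $\nu$ occurs in $w_{>k}$, then $\sum_{|\nu'|>|\nu|}c_{\nu'}\le s_k^2$. Hence $(1+|\nu|)^{-2H}\le Cs_k^2$, and so $c_\nu\le Cs_k^{2+q}$. Parseval's identity gives
$$\operatorname{Var}\langle w_{k+1},h\rangle\le\operatorname{Var}\langle w_{>k},h\rangle\le Cs_k^{2+q}\|h\|_2^2 .\tag{2.11}$$

*Step 2: the good event.* Since $q>1+\beta$, we can fix $\kappa\in(0,1)$ with $(1+\kappa)\beta+4\kappa\le q-1$. Put
$$\eta_k=s_k^\kappa,\qquad p_k=s_k^{-(1+\kappa)\beta-\kappa},\qquad t_k=\eta_k^{1/2}s_k .$$
Then $p_ks_k^q\le\eta_k^3s_k$. Let $\mathcal F_k$ be an $(\eta_ks_k/8)$-net as in the hypothesis, so that $\log(|\mathcal F_k||\mathcal F_{k+1}|)\le CA\eta_kp_k$.

Fix $F\in\mathcal F_k$ and $F'\in\mathcal F_{k+1}$. Let $(u,\psi)$ be the averaged solution for $(F,\,b+w_1+\dots+w_k,\,s_k)$. It is independent of the later layers. Put
$$Z=Z_{s_k}(\psi),\qquad\hat u=\Phi\big(-(\psi+w_{k+1})/s_{k+1}\big),\qquad\hat Z=Z_{s_{k+1}}(\psi+w_{k+1}).$$
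Each of the following fails with probability at most $e^{-p_k}$:
$$\hat Z^{1/2}\le(Z/2)^{1/2}+C(\eta_k^3s_k)^{1/2},\tag{2.12}$$
$$E_{F'}(u,\hat u)\le CM\eta_k^3s_k(Z+s_k),\tag{2.13}$$
$$Z_{t_k}(\psi+w_{>k})\le2\eta_k^{1/2}Z^{1-\eta_k}+C\eta_k^2s_k .\tag{2.14}$$
The first two follow from Lemma 2.3 with $\mu=Cs_k^q$, provided $p_k\geq2$. For the third, (2.8) and Jensen's inequality bound the conditional mean of the left side by $\eta_k^{1/2}Z^{1-\eta_k}$. By (2.9) and (2.11), its square root has Lipschitz constant $C(s_k^q/\eta_k)^{1/2}$, so (2.6) applies.

Let $k_*$ be the least $k\geq1$ with $\eta_k\le c/(1+M+A)$, where $c$ is sufficiently small. For $k\ge k_*$, the probability that one of (2.12)–(2.14) fails for some pair $F,F'$ is at most $3e^{-p_k/2}\le3\exp(-2^{\kappa k}/2)$. Let $k_0\ge k_*$ be the first level from which there are no failures. It is almost surely finite, and for each $r>0$,
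$$\mathbb E\,2^{rk_0}\le2^{rk_*}+C_r\le C'_r(1+M+A)^{r/\kappa}.\tag{2.15}$$

*Step 3: induction.* Given $F\in\mathcal F$, choose $F_k\in\mathcal F_k$ within $\eta_ks_k/8$ of $F$. Let $(u_k,\psi_k)$ be the averaged solution for $F_k$ at level $k$. We claim that $Z_{s_k}(\psi_k)\le W_ks_k$ for $k\ge k_0$, where
$$W_{k_0}=2^{k_0},\qquad W_{k+1}=(1+12\eta_k)(1+\eta_k)\,s_{k+1}^{-3\eta_k}\,W_k .$$
This is trivial at $k_0$. Assume it at $k$, and put $z=(1+\eta_k)W_ks_{k+1}^{1-3\eta_k}$. Since $W_k\ge1$ and $(1+M)\eta_k\le c$, inequalities (2.12) and (2.13) give
$$\hat Z\le(1+\eta_k)W_ks_{k+1},\qquad\hat Z^{1-3\eta_k}\le z,\qquad E_{F_{k+1}}(u_k,\hat u)\le\eta_k^2s_{k+1}z .$$
The distance from $F_k$ to $F_{k+1}$ is at most $\eta_ks_{k+1}/2$. Thus Lemma 2.2 applies at level $k+1$ with $v=u_k$, $\hat\psi=\psi_k+w_{k+1}$ and $\eta=\eta_k$. It gives
$$E_{F_{k+1}}(u_k,u_{k+1})\le2\eta_k^2s_{k+1}z,\qquad Z_{s_{k+1}}(\psi_{k+1})\le(1+12\eta_k)z .\tag{2.16}$$
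This proves the claim. As $\sum k\eta_k<\infty$, all the $W_k$ are at most $\bar W=C2^{k_0}$.

*Step 4: the limit.* Let $\phi_k$ be the derivative of $F_k$ at $u_k$. By (2.16) and Lemma 2.1,
$$\|\phi_{k+1}-\phi_k\|_\infty\le C(1+M\bar W)^{1/2}\eta_ks_k .$$
So $\phi_k$ converges in $L_\infty$ to some $\phi$. Moreover $\|\phi-\phi_k\|_\infty\le t_k$ for $k\ge k_1$, where $k_1\ge k_0$ is independent of $F$ and $2^{k_1}\le C((1+M)\bar W)^{1/\kappa}$.

Put $\psi=\phi+b+w$. For $k\ge k_1$, (2.14) gives
$$m\{|\psi|\le t_k\}\le m\{|\psi_k+w_{>k}|\le2t_k\}\le e^2Z_{t_k}(\psi_k+w_{>k})\le C\bar Wt_k .$$
Since $t_k\le4t_{k+1}$ and $mX\le1$, the function $\psi$ separates $\Omega=\{\psi<0\}$ with constant
$$W=C\bar W+1/t_{k_1}\le C\big((1+M)2^{k_0}\big)^{2/\kappa}.$$
Together with (2.15), this proves (ii).

Finally, $\psi_k\to\psi$ in measure and $\psi\ne0$ a.e. Therefore $u_k=\Phi(-\psi_k/s_k)\to\chi_\Omega$ in $L_1$, and Lemma 2.1 shows that $\phi=f_{\chi_\Omega}$. By convexity and (2.1), $\chi_\Omega$ is the unique minimizer. Q.E.D.

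*Remark.* The entropy hypothesis restricts the family of functionals, and not the set of derivatives of any one member. For a single $F\in\mathcal C_M$ one takes $A=0$, and every $H<d$ is allowed.

## 3. General Theory

**DEFINITION 3.1.** A functional on $K$ is *admissible of order $\beta>0$* if it can be written as $F^0+F^1$, where $F^0\in\mathcal C_M$ for some $M$, and $F^1$ is differentiable on $K$ in the $L_1$ norm, with derivatives $f^1_u\in C(X)$ such that

(i) the set $\{f^1_u:u\in K\}$ has $\delta$-nets in $C(X)$ of cardinality $\exp O(\delta^{-\beta})$;

(ii) the quotients $(f^1_u-f^1_v)/\|u-v\|_1$, $u\ne v$, form a relatively compact subset of $C(X)$.

**EXAMPLE 3.1.** Members of $\mathcal C_M$ are admissible of every order. So is $U(\langle v_1,u\rangle,\dots,\langle v_l,u\rangle)$, the special case of [1, Section 4.2], for any $U\in C^2$ and continuous $v_i$. For these functionals the results below hold for all $H<d$.

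A quadratic form with a $C^r$ kernel of arbitrary sign is admissible of order $d/r$, since the unit ball of $C^r(\mathbf T^d)$ has $\delta$-nets of cardinality $\exp O(\delta^{-d/r})$ in the uniform norm [18].

Up to the end of Theorem 3.4 we work under the following hypotheses.

**ASSUMPTION.** The functionals $F,G_1,\dots,G_n$ are admissible of order $\beta$, with derivatives $f_u,g^1_u,\dots,g^n_u$, and $H(1+\beta)<d$. The relaxed problem is feasible. The constraints are *uniformly regular*: there is $\delta_0>0$ such that each feasible $u\in K$ admits $v\in K$ with
$$G_i(u)+\langle g^i_u,v-u\rangle\le-\delta_0,\qquad i=1,\dots,n .$$

The last condition is a uniform version of the regularity in [1, Theorem 2.3]. For convex constraints it follows from Slater's condition.

Write (1.1) as $w=\sum_j\zeta_je_j$, with independent standard normal $\zeta_j$ and trigonometric functions $e_j$. Put $P_Nu=(\langle e_j,u\rangle)_{j\le N}\in\mathbf R^N$.

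**LEMMA 3.1.** *An admissible $F$ is weakly sequentially lower semicontinuous on $K$, and $u\mapsto f_u$ is Lipschitz from $K$ to $L_\infty$. For each $\eta>0$ there are $N$ and $C$ such that*
$$E_F(u,v)\ge-\eta\|v-u\|_1^2-C|P_N(v-u)|^2,\qquad u,v\in K .$$

*Proof.* The convex part has these properties by Lemma 2.1. For $F^1$, put $h=v-u$. The mean value theorem bounds $|F^1(v)-F^1(u)|$ by the supremum of $|\langle\theta,h\rangle|$ over a compact set of functions $\theta$. This gives weak sequential continuity. The Lipschitz property follows from (ii).

Cover the quotients in (ii) by finitely many balls of radius $\eta$ centered at trigonometric polynomials. Every quotient $\theta$ then satisfies $|\langle\theta,h\rangle|\le\eta\|h\|_1+C|P_Nh|$. Integration along the segment from $u$ to $v$ gives
$$|E_{F^1}(u,v)|\le\tfrac12\|h\|_1(\eta\|h\|_1+C|P_Nh|),$$
and Young's inequality completes the proof. Q.E.D.

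**DEFINITION 3.2.** For feasible $u\in K$ and $\lambda\in[0,\infty)^n$, put
$$\psi_{u,\lambda}=f_u+b+w+\sum_i\lambda_ig^i_u,\qquad\gamma(u,\lambda)=\max_{v\in K}\langle\psi_{u,\lambda},u-v\rangle-\sum_i\lambda_iG_i(u).$$
The *residual* of $u$ is $\gamma(u)=\min_\lambda\gamma(u,\lambda)\ge0$. The point $u$ is *stationary* if $\gamma(u)=0$.

The minimum is attained, because uniform regularity gives
$$\gamma(u,\lambda)\ge\delta_0|\lambda|_1-\|f_u+b+w\|_1.\tag{3.1}$$
For a set, stationarity is exactly Morris's necessary condition: $\psi_{u,\lambda}$ separates the set, and the multipliers of slack constraints vanish. Every relaxed minimizer is stationary, by the usual separation argument [1, proof of Theorem 2.3] applied along segments in $K$. The same holds for any differentiable objective.

Fix an integer $r\ge d/\beta$, and let $T$ be the unit ball of $C^r(\mathbf T^d)$, restricted to $X$.

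**LEMMA 3.2.** *Almost surely there are integers $R,W\geq1$ with the following properties.*

(i) *Suppose that $w$ is replaced by $w+\tau$ for any $\tau\in T$. Then $\gamma(u,\lambda)\le1$ implies $|\lambda|_1\le R$. If $\gamma(u,\lambda)=0$, then $u=\chi_\Omega$ for a set $\Omega$ which $\psi_{u,\lambda}$ separates with constant $W$.*

(ii) *Let $u_j$ be feasible, with $\lambda^j\geq0$, $|\lambda^j|_1\le R$ and $\sum_i\lambda^j_iG_i(u_j)\to0$. Suppose that*
$$\limsup_j\,\langle\psi_{u_j,\lambda^j},u_j-\chi_\Lambda\rangle\le0\quad\text{for every measurable }\Lambda .$$
*Then a subsequence of $u_j$ converges in $L_1$ to a stationary point.*

*Proof.* Let $\Theta\subset C(X)$ be the closure of the set of all derivatives of $F^1,G^1_1,\dots,G_n^1$. For each integer $R$, Theorem 2.4 applies to the family $\mathcal F_R$ of functionals
$$F^0+\sum_i\lambda_iG^0_i+\Big\langle\theta_0+\sum_i\lambda_i\theta_i+\tau,\ \cdot\Big\rangle,\qquad\lambda\geq0,\ |\lambda|_1\le R,\ \theta_i\in\Theta,\ \tau\in T .$$
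Almost surely its conclusion holds for every $R$. Choose $R$ by (3.1) so that the first assertion of (i) holds, and let $W$ be an integer constant for $\mathcal F_R$.

Suppose $\gamma(u,\lambda)=0$. Take for $\theta_0,\dots,\theta_n$ the derivatives of $F^1,G^1_1,\dots,G^1_n$ at $u$. The resulting member of $\mathcal F_R$, plus $\langle b+w,\cdot\rangle$, is convex and has derivative $\psi_{u,\lambda}$ at $u$. It is therefore minimized over $K$ at $u$, and (i) follows from Theorem 2.4.

For (ii), pass to a subsequence along which $\lambda^j\to\lambda$ and the derivatives of $F^1,G_i^1$ at $u_j$ converge uniformly. Let $L$ be the corresponding member of $\mathcal F_R$ with $\tau=0$, plus $\langle b+w,\cdot\rangle$, and let $\chi_\Omega$ be its minimizer. Then $\|L'(u_j)-\psi_{u_j,\lambda^j}\|_\infty\to0$. By (2.1) and the monotonicity of $L'$,
$$\frac{\|u_j-\chi_\Omega\|_1^2}{2W}\le\langle L'(\chi_\Omega),u_j-\chi_\Omega\rangle\le\langle L'(u_j),u_j-\chi_\Omega\rangle .$$
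The right side has nonpositive upper limit, so $u_j\to\chi_\Omega$. By continuity, $\chi_\Omega$ is feasible, $\psi_{\chi_\Omega,\lambda}=L'(\chi_\Omega)$, and $\gamma(\chi_\Omega,\lambda)=0$. Q.E.D.

The next lemma takes the place of Sard's theorem. Its proof uses Minty's parametrization of a monotone graph [19].

**LEMMA 3.3.** *Let $P:L_1\to\mathbf R^N$ be bounded and linear, let $J_0:K\to\mathbf R$, and put $J_\zeta(u)=J_0(u)+\zeta\cdot Pu$. Suppose that $\Gamma\subseteq\mathbf R^N\times K$ and $c,C_0>0$ satisfy*
$$J_\zeta(u')-J_\zeta(u)\ge c\|u'-u\|_1^2-C_0|P(u'-u)|^2\tag{3.2}$$
*whenever $(\zeta,u),(\zeta',u')\in\Gamma$. Then, for almost every $\zeta$:*

(i) *each $(\zeta,u)\in\Gamma$ has a constant $C$ such that $\|u'-u\|_1\le C|\zeta'-\zeta|$ for all $(\zeta',u')\in\Gamma$ sufficiently near $(\zeta,u)$;*

(ii) *$J_\zeta$ is one-to-one on $\{u:(\zeta,u)\in\Gamma\}$.*

*Proof.* For $(\zeta,u)\in\Gamma$ put $p=Pu$ and $z=(2C_0+1)p-\zeta$. Adding (3.2) to the inequality with the two points exchanged gives
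$$(z'-z)\cdot(p'-p)\ge|p'-p|^2+2c\|u'-u\|_1^2 .$$
So $p$, $u$ and $\zeta$ are Lipschitz functions of $z$. Extend $z\mapsto\zeta$ to a Lipschitz map of $\mathbf R^N$ into itself. Call $z$ *good* if this map has an invertible derivative there. By Rademacher's theorem and the area formula [20], the points that are not good have a null image. At a good point there is an integer $k$ such that $|z'-z|\le k|\zeta'-\zeta|$ whenever $|z'-z|\le1/k$. This proves (i).

Group the good parameters of points of $\Gamma$ according to $k$, and cut each group into countably many pieces of diameter at most $1/k$. On the $j$-th piece, $u$ is a Lipschitz function $u_j(\zeta)$ of $\zeta$. Put $V_j(\zeta)=J_\zeta(u_j(\zeta))$. Using (3.2) in both directions gives, on the domain of $u_j$,
$$V_j(\zeta')-V_j(\zeta)=(\zeta'-\zeta)\cdot Pu_j(\zeta)+O(|\zeta'-\zeta|^2).$$
Almost every point of $\{V_i=V_j\}$ is a point of outer density of that set. At such a point $Pu_i(\zeta)=Pu_j(\zeta)$. The two values of $z$ then agree, and so $u_i(\zeta)=u_j(\zeta)$. This proves (ii). Q.E.D.

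**THEOREM 3.4** (Finiteness and a global error bound). *Under the Assumption, the following hold almost surely.*

(i) *The relaxed problem has finitely many stationary points, and they are characteristic functions $\chi_{\Omega_1^*},\dots,\chi_{\Omega_l^*}$. For some $W$, each of these sets is separated with constant $W$ by the derivative of the Lagrangian, for every choice of its multipliers.*

(ii) *The costs $J(\Omega_j^*)$ are distinct. Problem 1.1 has exactly one solution, which is also the only solution of the relaxed problem.*

(iii) *There is a finite random constant $C$ such that every feasible $u\in K$ satisfies*
$$\min_j\|u-\chi_{\Omega_j^*}\|_1^2\le C\gamma(u).$$

*Proof.* First fix arbitrary integers $R,W\geq1$. By Lemma 3.1 there are nonrandom $N$ and $C_0$ such that, with $P=P_N$, every Lagrangian $L=J+\sum\lambda_iG_i$ with $\lambda\geq0$ and $|\lambda|_1\le R$ satisfies
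$$E_L(u,v)\ge-\frac{\|v-u\|_1^2}{8W}-C_0|P(v-u)|^2 .\tag{3.3}$$
Fix the coefficients $\zeta_j$, $j>N$, and write $J=J_\zeta$ with $\zeta=(\zeta_1,\dots,\zeta_N)$. Let $\Gamma$ consist of the pairs $(\zeta,u)$ for which $u$ is a stationary set of $J_\zeta$, with a multiplier $|\lambda|_1\le R$ such that $\psi_{u,\lambda}$ separates it with constant $W$. If $(\zeta,u)\in\Gamma$ and $v$ is feasible, then (2.1) and (3.3) give
$$J_\zeta(v)-J_\zeta(u)\ge L(v)-L(u)\ge\frac{3\|v-u\|_1^2}{8W}-C_0|P(v-u)|^2 .\tag{3.4}$$

So Lemma 3.3 applies. The coefficient sequences for which its conclusions fail form an analytic set, since failure means the existence of points or sequences in Polish spaces satisfying Borel conditions. This set is therefore measurable, and it has probability zero by Fubini's theorem. We discard these null sets for all $R,W$. From now on $R$ and $W$ are the integers of Lemma 3.2.

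Every stationary point $u$ now has $(\zeta,u)\in\Gamma$. The set of stationary points is compact by Lemma 3.2(ii). Each of its points is isolated, by Lemma 3.3(i) with $\zeta'=\zeta$. This proves (i). A relaxed minimizer exists by weak compactness and Lemma 3.1. It is stationary, hence a set, and Lemma 3.3(ii) gives (ii).

Suppose that (iii) fails. Then there are feasible $u_j$ whose squared distance from the stationary points exceeds $j\gamma(u_j)$. In particular $\gamma(u_j)\to0$. By Lemma 3.2 we may pass to a subsequence converging to a stationary point $u^*$.

Put $C_1=C_0+1$, and let $v_j$ minimize $J(v)+C_1|P(v-u_j)|^2$ over the feasible $v\in K$. Comparison with $u^*$ gives
$$J(v_j)+C_1|P(v_j-u^*)|^2\le J(u^*)+o(1).$$
By (3.4), $v_j\to u^*$. Put $h_j=v_j-u_j$, so that $h_j\to0$.

The point $v_j$ is stationary for $J_{\zeta^j}$, where $\zeta^j=\zeta+2C_1Ph_j$. For large $j$, the change from $\zeta$ to $\zeta^j$ adds an element of $T$ to $w$. Thus $(\zeta^j,v_j)\in\Gamma$ by Lemma 3.2(i), and (3.4) gives
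$$J(u_j)-J(v_j)-2C_1|Ph_j|^2\ge\frac{3\|h_j\|_1^2}{8W}-C_0|Ph_j|^2 .$$
On the other hand, (3.3) with a multiplier attaining $\gamma(u_j)$ gives
$$J(v_j)-J(u_j)\ge-\gamma(u_j)-\frac{\|h_j\|_1^2}{8W}-C_0|Ph_j|^2 .$$
Adding, we find $\|h_j\|_1^2\le4W\gamma(u_j)$. By Lemma 3.3(i), $\|v_j-u^*\|_1\le C|\zeta^j-\zeta|\le C'\|h_j\|_1$. Hence $\|u_j-u^*\|_1^2\le C''\gamma(u_j)$ for large $j$, which is a contradiction. Q.E.D.

*Remark.* In the special case of Example 3.1 with $n=0$, every stationary set is strongly separated in the sense of [1]. The map $g$ of [1, Theorem 4.2.1], formed with $b+w$ as an additional density, therefore has finitely many fixed points, and one of them yields the optimal set. This confirms Morris's suggestion for such problems.

We now show that the perturbation cannot be much smoother.

**THEOREM 3.5** (Failure above the threshold). *Let $X=\mathbf T^d$, $H>d$, $n=0$ and $b=0$. There is a quadratic $F\in\mathcal C_M$, independent of $\sigma$, for which with positive probability there is no optimal set and no stationary set. This probability tends to 1 as $\sigma\to0$.*

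*Proof.* Choose $t$ with $d<t<H$, and let $Q$ multiply the $\nu$-th Fourier coefficient by $(1+|\nu|)^{-t}$. Its kernel is continuous and positive definite. Hence
$$F(u)=\tfrac12\langle Q(u-\tfrac12),u-\tfrac12\rangle$$
lies in some $\mathcal C_M$ and is weakly continuous on $K$.

The function $Q^{-1}w$ is a field of index $H-t>0$, so it is a centered Gaussian element of $C(X)$. The event $\|Q^{-1}w\|_\infty<\frac12$ therefore has positive probability, which tends to 1 as $\sigma\to0$. On this event $u^*=\frac12-Q^{-1}w$ takes values in $(0,1)$, and
$$J(u)-J(u^*)=\tfrac12\langle Q(u-u^*),u-u^*\rangle>0\qquad(u\ne u^*).$$
By Liapunov's theorem, $u^*$ is a weak limit of characteristic functions. So the infimum over sets is $J(u^*)$, and it is not attained. A stationary set would attain it, by convexity. Q.E.D.

## 4. Numerical Methods

When $n=0$ we write $\psi_u=f_u+b+w$. We take $M>0$ so large that $\|f_u-f_v\|_\infty\le2M\|u-v\|_1$ on $K$, and hence $|E_F(u,v)|\le M\|u-v\|_1^2$.

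### 4.1 *Finite Elements*

Consider successively refined partitions of $X$, the $k$-th having cells of equal measure $h_k\to0$. Assume that every measurable set is a $\rho$-limit of unions of cells. The following is [1, Algorithm 4.1.1], restarted on each partition from its previous output.

**ALGORITHM 4.1.1.** Start with $k=1$ and any union $\Omega$ of cells.

(1) Look for a cell $Q\subseteq\Omega$ with $\int_Q\psi_\Omega\,dm>Mh_k^2$, or a cell $Q\subseteq X\setminus\Omega$ with $\int_Q\psi_\Omega\,dm<-Mh_k^2$.

(2) If there is one, replace $\Omega$ by $\Omega\triangle Q$. Otherwise record $\Omega_k=\Omega$ and increase $k$ by one.

(3) Return to (1).

Each replacement lowers $J$, so each stage terminates.

**THEOREM 4.1.1.** *Let $n=0$, let $F$ be admissible of order $\beta$, and let $H(1+\beta)<d$. Almost surely, for every choice of partitions, initial set and cells, the whole sequence $\Omega_k$ converges in $\rho$ to a stationary set $\Omega^*$. If $\omega_k$ bounds the oscillation of $\psi_{\Omega_k}$ on each cell, then $\rho(\Omega_k,\Omega^*)=O(h_k+\omega_k)$.*

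*Proof.* At the end of stage $k$, every union $\Lambda$ of cells satisfies $\langle\psi_{\Omega_k},\chi_{\Omega_k}-\chi_\Lambda\rangle\le Mh_k$. The functions $|\psi_{\Omega_k}|$ have a common integrable bound. Approximating an arbitrary set by unions of cells, we see that Lemma 3.2(ii) applies to every subsequence. Since $J(\Omega_k)$ is nonincreasing, all accumulation points have the same cost. By Theorem 3.4(ii) there is only one, say $\Omega^*$, and the sequence converges to it.

Put $\Lambda_k=\{\psi_{\Omega_k}\le0\}$. The stopping rule gives $|\psi_{\Omega_k}|\le Mh_k+\omega_k$ on $\Omega_k\triangle\Lambda_k$. By (2.2),
$$\gamma(\Omega_k)=\int_{\Omega_k\triangle\Lambda_k}|\psi_{\Omega_k}|\,dm\le(Mh_k+\omega_k)(1+2MW)\,\rho(\Omega_k,\Omega^*).$$
For large $k$ the nearest stationary set is $\Omega^*$, and Theorem 3.4(iii) gives the rate. Q.E.D.

By contrast, on the event of Theorem 3.5 the sequence $\Omega_k$ has no accumulation point, since any such point would be stationary [1, Theorem 4.1.2].

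### 4.2 *A Fixed Point Iteration*

For a weight $R\geq0$, put
$$\Pi(u)=J(u)+R\max\{0,G_1(u),\dots,G_n(u)\}.$$
Let $\Pi_u$ be obtained from $\Pi$ by replacing $J$ and each $G_i$ by its linearization at $u$. Then $\Pi_u(v)$ depends on $v$ through $n+1$ integrals. By Liapunov's theorem, its minimum over $K$ is attained at a characteristic function.

**ALGORITHM 4.2.1.** Start with any $u_0\in K$. For $t=0,1,\dots$:

(1) Choose a set $\Lambda_t$ minimizing $\Pi_{u_t}$.

(2) Let $u_{t+1}$ minimize $\Pi$ on the segment from $u_t$ to $\chi_{\Lambda_t}$.

This is the conditional gradient method, in the composite form of [21]. If $n=0$, one may take $\Lambda_t=\{\psi_{u_t}\le0\}$. In the special case of [1, Section 4.2], it is the damped iteration $\omega\leftarrow\omega+\tau(g(\omega)-\omega)$ in Euclidean space. The passage from a growth condition to a linear rate follows [6, 7]; the required conditions are supplied here by Theorems 2.4 and 3.4.

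**THEOREM 4.2.1.** *Under the hypotheses of Theorem 4.1.1, almost surely, for every run of Algorithm 4.2.1 there are a stationary set $\Omega^*$ and a number $\theta<1$ such that $\rho(\Lambda_t,\Omega^*)=O(\theta^t)$.*

*Proof.* Put $\gamma_t=\gamma(u_t)$ and $D_t=\|\chi_{\Lambda_t}-u_t\|_1\le1$. Then
$$J(u_t)-J(u_{t+1})\ge\max_{0\le\tau\le1}(\tau\gamma_t-M\tau^2D_t^2).\tag{4.1}$$
Hence $\gamma_t\to0$. Since $J(u_t)$ is nonincreasing, Theorem 3.4(ii) and (iii) show that $u_t$ converges to a single stationary point $\chi_{\Omega^*}$.

Put $r_t=\|u_t-\chi_{\Omega^*}\|_1$. For large $t$ we have $r_t^2\le C\gamma_t$. By (2.2), $\rho(\Lambda_t,\Omega^*)\le2MWr_t$, so that $D_t^2\le C'\gamma_t$. Thus the right side of (4.1) is at least $c\gamma_t$ for some $c>0$. Also
$$0\le J(u_t)-J(\Omega^*)\le\gamma_t+Mr_t^2\le C''\gamma_t .$$
Therefore $J(u_t)-J(\Omega^*)$ decreases geometrically. The same kind of bound follows in turn for $\gamma_t$, $r_t$ and $\rho(\Lambda_t,\Omega^*)$. Q.E.D.

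For convex programs we can include constraints and control the constants.

**THEOREM 4.2.2** (Expected number of steps). *Let $H<d$ and $F,G_1,\dots,G_n\in\mathcal C_M$. Suppose that some $\bar u\in K$ has $G_i(\bar u)\le-\delta_0<0$ for all $i$. Let $B$ be an upper bound for $M$, $\sigma$, $\delta_0$, $\|b\|_1$, and all $\|f_u\|_\infty$, $\|g^i_u\|_\infty$ with $u\in K$. Run Algorithm 4.2.1 with $R=(2+\lceil\|w\|_1/\sigma\rceil)B/\delta_0$.*

*Then Problem 1.1 almost surely has a unique solution $\Omega^*$. For $0<\epsilon\le1$, the expected number of steps after which $\rho(\Lambda_t,\Omega^*)$ remains at most $\epsilon$ is bounded by*
$$C\Big(\frac{(n+1)B^2}{\delta_0\,\sigma}\Big)^{a}\log\frac2\epsilon,$$
*where $a$ depends only on $d$ and $H$, and $C$ only on the weights $c_\nu$.*

*Proof.* Fix $\beta\in(0,1]$ with $H(1+\beta)<d$. For each integer $j\geq0$ put $R_j=(2+j)B/\delta_0$, and consider the family of functionals $F+\sum\lambda_iG_i$ with $\lambda\geq0$ and $|\lambda|_1\le R_j$. It lies in $\mathcal C_{(1+R_j)M}$ and has $\delta$-nets with at most $(1+2R_jB/\delta)^n$ elements. So Theorem 2.4 applies with $A=n(2R_jB)^\beta/\beta$, and gives a constant $W_j$. Let $W$ be the value of $W_j$ for $j=\lceil\|w\|_1/\sigma\rceil$, and put $M'=(1+R)M$ and $x=M'W$.

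By (3.1), a relaxed minimizer has a multiplier with $|\lambda|_1\le R$. It minimizes $L=J+\sum\lambda_iG_i$ over $K$. It is therefore a characteristic function $u^*=\chi_{\Omega^*}$, and $L'(u^*)$ separates $\Omega^*$ with constant $W$. We have $\Pi\ge L$ and $\Pi(u^*)=L(u^*)$. Thus (2.1) gives uniqueness, and also
$$\Delta_t:=\Pi(u_t)-\Pi(u^*)\ge\frac{r_t^2}{2W},\qquad r_t=\|u_t-u^*\|_1 .$$

By convexity and the choice of $\Lambda_t$,
$$L(u_t)+\langle L'(u_t),\chi_{\Lambda_t}-u_t\rangle\le\Pi_{u_t}(\Lambda_t)\le\Pi_{u_t}(u^*)\le\Pi(u^*)=L(u^*).\tag{4.2}$$
Hence $\langle L'(u_t),\chi_{\Lambda_t}-u^*\rangle\le E_L(u_t,u^*)\le M'r_t^2$. With $\rho_t=\rho(\Lambda_t,\Omega^*)$, (2.1) and Lemma 2.1 now give
$$\frac{\rho_t^2}{2W}\le M'r_t^2+2M'r_t\rho_t .$$
It follows that $\rho_t\le(4x+1)r_t$. Consequently $D_t=\|\chi_{\Lambda_t}-u_t\|_1$ satisfies $M'D_t^2\le32(1+x)^3\Delta_t$.

The convexity of $\Pi_{u_t}$ and (4.2) imply that, for $0\le\tau\le1$,
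$$\Delta_{t+1}\le(1-\tau)\Delta_t+M'\tau^2D_t^2 .$$
Taking $\tau=1$ gives $\Delta_1\le M'$. Taking $\tau=(1+x)^{-3}/64$ gives $\Delta_{t+1}\le(1-(1+x)^{-3}/128)\Delta_t$. Hence, for $t\geq1$,
$$\rho_t\le(4x+1)\sqrt{2x}\,\exp\Big(-\frac{t-1}{256(1+x)^3}\Big),$$
and $C(1+x)^4\log(2/\epsilon)$ steps suffice.

Finally, the Cauchy–Schwarz inequality gives
$$\mathbb E(1+x)^4\le\sum_j\mathbb P\{\lceil\|w\|_1/\sigma\rceil=j\}^{1/2}\,\big[1+(1+R_j)MW_j\big]_8^4 .$$
The first factor decays faster than any power of $j$, since the moments of $\|w\|_1/\sigma$ are bounded by the absolute moments of a standard normal variable. By Theorem 2.4(ii), the second factor is bounded by a constant times a fixed power of $(2+j)(n+1)B^2/(\delta_0\sigma)$. Q.E.D.

*Remark.* A step consists of evaluating the functionals and their derivatives, solving one problem for additive set functions, and making one line search. The set returned violates each constraint by at most $B\epsilon$.

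## 5. Concluding Remarks

The sets produced by the perturbation need not be irregular. Suppose that $X=\mathbf T^d$, that $1<H<d/(1+\beta)$, and that $b$, $f_u$ and $g^i_u$ are Lipschitz functions of $x$. Then the function $\psi$ in Theorem 3.4(i) is Lipschitz. The coarea formula and the lower semicontinuity of perimeter give
$$\operatorname{Per}\{\psi<0\}\le\liminf_{\epsilon\to0}\frac1\epsilon\int_{0<\psi<\epsilon}|\nabla\psi|\,dm\le W\|\nabla\psi\|_\infty .$$
So every stationary set has finite perimeter, although the cost contains no perimeter term.

For the convex class, Theorems 2.4 and 3.5 place the threshold at $H=d$. The endpoint itself is not decided here. The threshold has a simple meaning. On a cell of measure $h$, the part of the field at that scale has size about $\sigma h^{H/d}$, whereas switching the cell changes the derivative by at most $2Mh$. The first quantity dominates on small cells exactly when $H<d$.

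For nonconvex problems we do not claim that the factor $1+\beta$ is optimal. The constants in Theorems 3.4, 4.1.1 and 4.2.1 are shown to be finite but are not estimated, and the limit found by the algorithms need not be a global minimum.

## References

1. R. J. T. Morris, Optimal constrained selection of a measurable subset, *J. Math. Anal. Appl.* **70** (1979), 546–562.
2. J. Céa, A. Gioan, and J. Michel, Quelques résultats sur l'identification de domaines, *Calcolo* **10** (1973).
3. P. Manns, M. Hahn, C. Kirches, S. Leyffer, and S. Sager, On convergence of binary trust-region steepest descent, *J. Nonsmooth Anal. Optim.* **4** (2023).
4. G. Wachsmuth and D. Wachsmuth, Convergence and regularization results for optimal control problems with sparsity functional, *ESAIM Control Optim. Calc. Var.* **17** (2011), 858–886.
5. E. Casas, D. Wachsmuth, and G. Wachsmuth, Second-order analysis and numerical approximation for bang-bang bilinear control problems, arXiv:1707.06880.
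6. J. C. Dunn, Rates of convergence for conditional gradient algorithms near singular and nonsingular extremals, *SIAM J. Control Optim.* **17** (1979), 187–211.
7. K. Kunisch and D. Walter, On fast convergence rates for generalized conditional gradient methods with backtracking stepsize, arXiv:2109.15217.
8. A. Chambolle, I. Mazari-Fouquer, and Y. Privat, Stability of optimal shapes and convergence of thresholding algorithms in linear and spectral optimal control problems, arXiv:2306.14577.
9. L. Ferreri and I. Mazari-Fouquer, Convergence of the thresholding scheme for energy minimisation, arXiv:2612.21713.
10. A. Domínguez Corella and G. Wachsmuth, Stability and genericity of bang-bang controls in affine problems, arXiv:2307.05418.
11. J. E. Spingarn and R. T. Rockafellar, The generic nature of optimality conditions in nonlinear programming, *Math. Oper. Res.* **4** (1979), 425–430.
12. D. A. Spielman and S.-H. Teng, Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time, *J. ACM* **51** (2004), 385–463.
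13. D. Cortild and C. Cartis, From worst-case to smoothed complexity in continuous optimization, arXiv:2611.14282.
14. J. C. Harsanyi, Games with randomly disturbed payoffs, *Internat. J. Game Theory* **2** (1973), 1–23.
15. R. F. Bass and K. Burdzy, The supremum of Brownian local times on Hölder curves, II, arXiv:2307.13001.
16. M. Ledoux, "The Concentration of Measure Phenomenon," Amer. Math. Soc., Providence, R.I., 2001.
17. G. Pisier, Probabilistic methods in the geometry of Banach spaces, *in* "Probability and Analysis," pp. 167–241, Lecture Notes in Mathematics No. 1206, Springer-Verlag, Berlin, 1986.
18. A. N. Kolmogorov and V. M. Tikhomirov, $\epsilon$-entropy and $\epsilon$-capacity of sets in functional spaces, *Amer. Math. Soc. Transl.* (2) **17** (1961), 277–364.
19. G. J. Minty, Monotone (nonlinear) operators in Hilbert space, *Duke Math. J.* **29** (1962), 341–346.
20. L. C. Evans and R. F. Gariepy, "Measure Theory and Fine Properties of Functions," CRC Press, Boca Raton, 1992.
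21. M.-L. Vladarean, N. Doikov, M. Jaggi, and N. Flammarion, Linearization algorithms for fully composite optimization, *in* "Proceedings of the 36th Conference on Learning Theory," 2023.
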